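# Generalized Jacobians of Convex Mappings Between Spaces of Curvature Bounded Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen and Eckstein proved a chain rule for generalized Jacobians of cone-convex functions between finite-dimensional linear spaces, under a relative interior condition. We prove the rule under the same condition without requiring any of the three spaces to be linear. The first and last spaces may be arbitrary CAT(0) spaces or, more generally, spaces of locally bounded upper curvature with unique, continuously varying geodesics. The intermediate space must in addition be locally compact, with geodesics that extend and do not branch, as in a Hadamard manifold. The mappings need only have convex graphs, which need not be closed. The dual rule holds in terms of normal cones, and in terms of adjoints when the last space has Hilbert tangent cones. We also prove two converses. Among locally compact intermediate spaces of this kind with extendable geodesics, the adjoint rule holds for all graph-convex mappings exactly when geodesics do not branch. When the first space is a complete geodesic metric cone, the subgradient chain rule holds at its apex exactly when the cone is CAT(0).

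## 1 Introduction

Let $h$ be a function from $X$ to $U$ and $g$ a function from $U$ to $V$, each defined on a subset of its source space. Suppose for the moment that the three spaces are linear and finite-dimensional. Given a convex cone $K\subset U$ containing the origin, $h$ is called *$K$-convex* when the set
$$\operatorname{epi}_K h=\{(x,u)\mid x\in\operatorname{dom}h,\ h(x)-u\in K\}$$
is convex. Its projection to $U$ is denoted by $\operatorname{ran}_Kh$. Its tangent cone at $(x,h(x))$ is the graph of a set-valued mapping $\mathrm D_Kh(x)$, the *generalized Jacobian*, whose adjoint is written $\mathrm D^*_Kh(x)$.

Let $h$ be $K_U$-convex and $g$ be $K_V$-convex. Assume that $K_U\subset\operatorname{rc}_{K_V}g$, which means that $g(u+k)$ is defined and $g(u+k)-g(u)\in K_V$ for all $u\in\operatorname{dom}g$ and $k\in K_U$. The main theorem of Pennanen and Eckstein [17, Theorem 12] states that if
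$$\operatorname{ri}\operatorname{ran}_{K_U}h\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset,\tag{1}$$
then at every $x\in\operatorname{dom}(g\circ h)$
$$\mathrm D_{K_V}(g\circ h)(x)=\operatorname{cl}\big(\mathrm D_{K_V}g(h(x))\,\mathrm D_{K_U}h(x)\big),\tag{2}$$
$$\mathrm D^*_{K_V}(g\circ h)(x)=\mathrm D^*_{K_U}h(x)\,\mathrm D^*_{K_V}g(h(x)).\tag{3}$$

Each notion in this statement keeps its meaning when line segments are replaced by geodesics. Our main result, Theorem 5, proves the rule in that setting, for arbitrary set-valued mappings with convex graphs. The spaces are assumed to have unique, continuously varying geodesics and local upper curvature bounds.

- Nothing else is required of $X$ and $V$. They may be singular, incomplete and of infinite dimension. If the tangent cone of $V$ is not a Hilbert space, (3) is expressed through normal cones.
- The space $U$ must also be locally compact, with geodesics that extend and do not branch. No smoothness or lower curvature bound is assumed.

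Neither kind of assumption can simply be dropped. Given the other assumptions on $U$, the absence of branching is equivalent to the validity of (3) for all graph-convex mappings, and also to the subdifferential sum rule on $U$ (Theorem 7). When $X$ is a complete geodesic metric cone, the scalar form of (3) holds at the apex if and only if $X$ is CAT(0) (Theorem 8). The sum and chain rules, which are interchangeable in linear spaces, thus separate: for functions on a branching tree, the chain rule holds and the sum rule fails.

The linear theory has been refined in several directions. Pennanen [16] extended it to graph-convex mappings; see also [9]. Burke, Hoheisel and Nguyen [6] work under weakened monotonicity, Vielma [22] studies compositions without $K$-convexity, and Scott [20] removes qualification conditions from the sum rule and the linear chain rule by facial reduction. Infinite-dimensional linear spaces are treated in [8]. Our improvement concerns the spaces. When all three are Euclidean, Theorem 5 reduces to the rule of [17, 16].

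Subgradients on Riemannian manifolds are developed in [21], and [14] has a sum rule under an interior point condition. On a smooth manifold one can also apply nonconvex calculus in charts [19, Theorem 10.37], [1]. This calls for closed graphs and local hypotheses, such as transversality or metric subregularity, in place of the single global condition (1). For singular spaces, the closest work is that of Lewis, López-Acedo and Nicolae [13]. In locally compact CAT($\kappa$) spaces with extendable geodesics, they define the subdifferential used here and obtain a necessary condition for minimizing a sum of two functions. A chain rule for Busemann subgradients, with an outer function of one real variable, appears in [11]. We know of no earlier exact chain rule under (1) in curved spaces.

Linear proofs rest on the difference set $\operatorname{dom}g-\operatorname{ran}_{K_U}h$, which has no counterpart in a curved space. We show instead that suitable tangent vectors of a convex graph can be approximated by points of the graph whose $U$-coordinate is prescribed *exactly*. Points of two graphs can then be matched, even if neither graph is closed. Some ingredients are not new. Applying Brouwer's theorem to an approximating simplex is a classical device of optimal control [4]. Lemma 1 is a form of the known convex embedding of a tangent cone in a blow-up; compare [12, Lemma 3.4]. Theorem 3 is related to the structure theorems of [7, 12], and the fact that non-branching forces Euclidean tangent cones goes back to Berestovskii [2].

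Section 2 treats sublinear mappings between metric cones, and Section 3 contains the geometric results. Jacobians are defined in Section 4 and their calculus is derived in Section 5. Section 6 proves the two converses. Section 7 gives an application to convex programming.

## 2 Sublinear mappings between metric cones

We follow [5] for metric geometry. In a space with unique geodesics, $[a,b]_s$ denotes the point at fraction $s$ of the segment from $a$ to $b$. A set is *convex* if it contains the segment between any two of its points. Segments in a product are taken coordinatewise, so projections of convex sets are convex. A *Euclidean space* is a finite-dimensional real Hilbert space.

The *metric cone* over a metric space $\Sigma$ consists of an origin $0$ and the points $w=\lambda e$, where $e\in\Sigma$ and $|w|=\lambda>0$. Distances in $\Sigma$, truncated at $\pi$, are called angles, and one sets
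$$\langle w,w'\rangle=|w||w'|\cos\angle(w,w'),\qquad d(w,w')^2=|w|^2+|w'|^2-2\langle w,w'\rangle .$$
For a unit vector $e$,
$$\langle e,w\rangle=\lim_{\lambda\to\infty}\big(\lambda-d(\lambda e,w)\big).$$
Hence $\langle w^*,\cdot\rangle$ is $|w^*|$-Lipschitz. In a CAT(0) cone distance functions are convex, so $\langle w^*,\cdot\rangle$ is also *concave*. Hilbert spaces are examples of CAT(0) cones.

Let $S$ and $S'$ be CAT(0) cones. A set-valued mapping $A$ from $S$ to $S'$ is *sublinear* if its graph $\operatorname{Gr}A$ is nonempty, convex and invariant under multiplication by nonnegative scalars. The closure $\operatorname{cl}A$ is obtained by closing the graph. The product of two set-valued mappings is defined by $(BA)w=\bigcup_{\xi\in Aw}B\xi$. Both operations preserve sublinearity.

The *polar* of a set $P$ in a product of cones is
$$P^*=\{z^*\mid\langle z^*,z\rangle\le0\ \ \forall z\in P\},$$
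where scalar products are summed over the factors. The *adjoint* of $A$ is given by
$$A^*\xi^*=\{w^*\in S\mid\langle w^*,w\rangle\le\langle\xi^*,\xi\rangle\ \ \forall(w,\xi)\in\operatorname{Gr}A\}.$$
In Euclidean spaces this is the adjoint used in [17]. We always have $(\operatorname{cl}A)^*=A^*$ and $A^*B^*\subset(BA)^*$. The perturbation argument of linear convex analysis gives the following extension of [18, Theorem 39.8].

**Theorem 1** *Let $S$ and $S'$ be CAT(0) cones and $E$ a Euclidean space. Let $A$ from $S$ to $E$ and $B$ from $E$ to $S'$ be sublinear, with $\operatorname{ri}\operatorname{ran}A\cap\operatorname{ri}\operatorname{dom}B\neq\emptyset$. Then $(w^*,\zeta^*)\in(\operatorname{Gr}BA)^*$ if and only if there is a $\xi^*\in E$ with*
$$(w^*,-\xi^*)\in(\operatorname{Gr}A)^*,\qquad(\xi^*,\zeta^*)\in(\operatorname{Gr}B)^*.$$
*If $S'$ is a Hilbert space, then $(BA)^*=A^*B^*$.*

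*Proof.* Sufficiency follows by adding the two polar inequalities. For necessity, define a function on $E$ by
$$\varphi(\eta)=\inf\{-\langle w^*,w\rangle-\langle\zeta^*,\zeta\rangle\mid\xi\in Aw,\ \zeta\in B(\xi+\eta)\}.$$
It is convex, since the graphs are convex and the scalar products are concave. Moreover $\varphi(0)=0$, and $0$ lies in the relative interior of $\operatorname{dom}\varphi=\operatorname{dom}B-\operatorname{ran}A$. By [18, Theorems 7.2 and 23.4], $\varphi$ is proper and has a subgradient $\xi^*$ at $0$. Thus
$$\langle w^*,w\rangle+\langle\zeta^*,\zeta\rangle+\langle\xi^*,\xi'-\xi\rangle\le0\qquad\forall(w,\xi)\in\operatorname{Gr}A,\ (\xi',\zeta)\in\operatorname{Gr}B.$$
Setting either pair equal to zero gives the two inclusions. If $S'$ is a Hilbert space, replace $\zeta^*$ by $-\zeta^*$ to obtain the last statement. □

## 3 Convexity under an upper curvature bound

A metric space $X$ will be called *admissible* if

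(a) any two points are joined by a unique segment, and $[a,b]_s$ is continuous in $(a,b,s)$;

(b) every point is the center of a ball that is CAT($\kappa$) for some $\kappa$.

All CAT(0) spaces are admissible. So are CAT($\kappa$) spaces with $\kappa>0$ in which all distances are less than $\pi/\sqrt\kappa$ [5, II.1.4].

The *tangent cone* $T_xX$ is the metric cone over the completed space of directions at $x$. It is CAT(0) by Nikolaev's theorem [5, II.3.19]. We write $\log_xa$ for the vector of length $d(x,a)$ pointing along the segment to $a$. Vectors of the form $e=\lambda\log_xa$ with $\lambda>0$ are called *radial*, and they are dense in $T_xX$. Each such representation gives a *radial path* $e(t)=[x,a]_{\lambda t}$, defined for small $t\ge0$, with $\log_xe(t)=te$.

We use three standard consequences of the curvature bound.

**(T1)** For any two radial paths, $d(e(t),e'(t))/t\to d(e,e')$ as $t\downarrow0$.

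**(T2)** The mapping $\log_x$ is 2-Lipschitz near $x$.

**(T3)** Uniformly for $s\in[0,1]$ and $a,b,c$ within distance $r$ of $x$,
$$d(c,[a,b]_s)^2\le(1-s)d(c,a)^2+s\,d(c,b)^2-s(1-s)d(a,b)^2+o(r^2).$$

Property (T1) expresses the angle as a limit of comparison angles [5, II.3.1]. Properties (T2) and (T3) hold on a sphere, and they pass to $X$ by hinge and triangle comparison, respectively [5, II.1.7]. Since $\log_xa=t^{-1}\log_x[x,a]_t$, (a) and (T2) show that $\log_x$ is continuous on all of $X$.

Fix positive numbers $t_n\to0$. A sequence $(a_n)$ in $X$ has *velocity* $w\in T_xX$ if
$$d(a_n,e(t_n))/t_n\to d(w,e)$$
for every radial path. By (T1), the sequence $e(t_n)$ has velocity $e$.

**Lemma 1** *Let $(a_n)$ and $(b_n)$ have velocities $w$ and $w'$, and let $s_n\to s$ in $[0,1]$. Then $t_n^{-1}\log_xa_n\to w$, and $[a_n,b_n]_{s_n}$ has velocity $[w,w']_s$.*

*Proof.* Taking $e=0$ shows that $a_n$ and $b_n$ lie within $O(t_n)$ of $x$. For radial $e$, (T2) gives
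$$\limsup d(t_n^{-1}\log_xa_n,e)\le2d(w,e).$$
Letting $e\to w$ proves the first claim. Next,
$$|d(a_n,b_n)-d(a_n,e(t_n))|\le d(b_n,e(t_n)).$$
Dividing by $t_n$, passing to the limit and letting $e\to w'$, we find that $d(a_n,b_n)/t_n\to d(w,w')$.

Put $m_n=[a_n,b_n]_{s_n}$ and $m=[w,w']_s$. By (T3), for every radial $e$,
$$\limsup\frac{d(m_n,e(t_n))^2}{t_n^2}\le q(e):=(1-s)d(e,w)^2+s\,d(e,w')^2-s(1-s)d(w,w')^2 .$$
For any radial $e'$, all limit points of $d(m_n,e'(t_n))/t_n$ therefore lie within $\sqrt{q(e)}$ of $d(e,e')$. Since $q$ is continuous and $q(m)=0$, letting $e\to m$ finishes the proof. □

Let $C$ be a convex subset of a finite product of admissible spaces, and let $z\in C$. Taking logarithms coordinatewise, define
$$R_C(z)=\{\lambda\log_zc\mid\lambda>0,\ c\in C\},\qquad T_C(z)=\operatorname{cl}R_C(z),\qquad N_C(z)=T_C(z)^*.$$
Each vector of $R_C(z)$ has a radial path lying in $C$.

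**Corollary 1** *The cone $T_C(z)$ is convex.*

*Proof.* For $e,e'\in R_C(z)$, choose radial paths in $C$. The points $m_n=[e(t_n),e'(t_n)]_s$ lie in $C$, and $t_n^{-1}\log_zm_n\to[e,e']_s$ by Lemma 1 in each coordinate. Hence $[e,e']_s\in T_C(z)$. This passes to the closure, since segments in a CAT(0) space depend continuously on their end points. □

An admissible space $U$ will be called *regular* if it is locally compact and, for every $u\in U$, the cone $T_uU$ is a Euclidean space and $\log_u$ is injective. Examples are Euclidean spaces, Hadamard manifolds, open hemispheres, and small open balls in any Riemannian manifold. Theorem 7 will show that every locally compact admissible space whose geodesics extend and do not branch is regular.

The next theorem is the main step. Its conclusion is approximate in $X$ but exact in $U$.

**Theorem 2** *Let $X$ be admissible and $U$ regular. Let $C\subset X\times U$ be convex, $D$ its projection to $U$, $(x,u)\in C$, and $L=\operatorname{span}T_D(u)$. Suppose that*
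$$(w,\xi)\in T_C(x,u),\qquad\xi\in\operatorname{ri}T_D(u).$$
*Then for every $\epsilon>0$ there is an open ball $O\subset L$ centered at $\xi$ with the following property. For all sufficiently small $t>0$ and all $\eta\in O$, some $(a,b)\in C$ satisfies*
$$\log_ub=t\eta,\qquad d(t^{-1}\log_xa,w)<\epsilon .$$

*Proof.* The projection of $T_C(x,u)$ to $T_uU$ is a convex set lying between $R_D(u)$ and $T_D(u)$. It therefore contains $\operatorname{ri}T_D(u)$, which is a neighborhood of $\xi$ in $L$. With $k=\dim L$, we can thus choose $(w_i,\xi_i)\in T_C(x,u)$, $i=0,\dots,k$, such that the $\xi_i$ span a simplex having $\xi$ in its interior relative to $L$.

Moving these points along segments toward $(w,\xi)$, we arrange that $d(w_i,w)<\epsilon$. Both requirements survive small perturbations within $T_C(x,u)$, so we may assume that $(w_i,\xi_i)\in R_C(x,u)$. Let $z_i(t)\in C$ be corresponding radial paths.

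Let $O'\subset L$ be a closed ball of radius $2\rho>0$ about $\xi$, contained in the interior of the simplex. For $\eta\in O'$ with barycentric coordinates $\beta_0,\dots,\beta_k$, put $s_j=\beta_j/(\beta_0+\dots+\beta_j)$. Given points $p_0,\dots,p_k$ in any of the spaces considered, define
$$c_0=p_0,\qquad c_j=[c_{j-1},p_j]_{s_j},\qquad\Phi(\eta;p_0,\dots,p_k)=c_k .$$
This point is continuous in $\eta$ and belongs to every convex set containing the $p_i$. By the choice of the $s_j$ and the convexity of balls in $T_xX$,
$$\Phi(\eta;\xi_0,\dots,\xi_k)=\eta,\qquad d\big(\Phi(\eta;w_0,\dots,w_k),w\big)<\epsilon .$$

Now set
$$(a_t(\eta),b_t(\eta))=\Phi(\eta;z_0(t),\dots,z_k(t))\in C,\qquad F_t(\eta)=t^{-1}\log_ub_t(\eta).$$
The mapping $F_t$ is continuous. It takes values in $L$, because $b_t(\eta)\in D$. If $t_n\to0$ and $\eta_n\to\eta$ in $O'$, then repeated use of Lemma 1 gives
$$F_{t_n}(\eta_n)\to\eta,\qquad t_n^{-1}\log_xa_{t_n}(\eta_n)\to\Phi(\eta;w_0,\dots,w_k).$$
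Since $O'$ is compact, it follows that for all small $t$
$$|F_t(\eta')-\eta'|\le\rho,\qquad d(t^{-1}\log_xa_t(\eta'),w)<\epsilon\qquad\forall\eta'\in O'.$$

Let $O$ be the open ball of radius $\rho$ about $\xi$ in $L$. For $\eta\in O$, the mapping $\eta'\mapsto\eta+\eta'-F_t(\eta')$ sends $O'$ into itself. By Brouwer's theorem it has a fixed point $\eta'$, and then $F_t(\eta')=\eta$. The point $(a_t(\eta'),b_t(\eta'))$ has the required properties. □

For a convex subset $D$ of an admissible space, define $\operatorname{ri}D$ as the set of $u\in D$ such that for each $b\in D\setminus\{u\}$ there is a $b'\in D\setminus\{u\}$ with $\angle_u(b,b')=\pi$. In other words, each segment of $D$ ending at $u$ can be continued a little within $D$. In a Euclidean space this is the usual relative interior [18, Theorem 6.4].

The following result turns the global condition (1) into a condition on tangent cones at every point.

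**Theorem 3** *Let $D$ be a nonempty convex subset of a regular space. Then $\operatorname{ri}D\neq\emptyset$, and*
$$\log_u(\operatorname{ri}D)\subset\operatorname{ri}T_D(u)\qquad\forall u\in D.$$

*Proof.* For $p\in D$, put $L_p=\operatorname{span}T_D(p)$. The mapping $\log_p$ is a continuous injection of $D$ into $L_p$. On a compact ball about $p$, it is a homeomorphism onto its image.

Take $\xi\in\operatorname{ri}T_D(p)$ and apply Theorem 2 with $X$ a single point. We obtain an open ball $O\subset L_p$ about $\xi$ such that $tO\subset\log_pD$ for small $t$. For small $t$, the set
$$Q(p,\xi)=\log_p^{-1}(tO)\subset D$$
lies in the compact ball, and is therefore homeomorphic to $O$.

For any $u\in D$, $\log_u$ maps $Q(p,\xi)$ continuously and injectively into $L_u$. Invariance of domain gives $\dim L_p\le\dim L_u$, and by symmetry the dimensions are equal. A second use of invariance of domain shows that
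$$\log_uQ(p,\xi)\ \text{ is open in }L_u .\tag{4}$$

If $u\in Q(p,\xi)$, then by (4) $\log_uD$ contains a neighborhood of $0$ in $L_u$. Hence $u\in\operatorname{ri}D$, and $\operatorname{ri}D$ is nonempty.

If $p\in\operatorname{ri}D$, the convex cone $T_D(p)$ is symmetric, so it equals $L_p$. We may then take $\xi=0$, and $p\in Q(p,0)$. By (4), $\log_up$ belongs to an open subset of $L_u$ contained in $T_D(u)$. □

## 4 Generalized Jacobian of a graph-convex mapping

A set-valued mapping $H$ between admissible spaces $X$ and $U$ is *graph-convex* if $\operatorname{Gr}H$ is convex. For $u\in H(x)$, its *Jacobian* $\mathrm DH(x|u)$ is the mapping from $T_xX$ to $T_uU$ defined by
$$\operatorname{Gr}\mathrm DH(x|u)=T_{\operatorname{Gr}H}(x,u).$$
It is sublinear by Corollary 1. We denote its adjoint by $\mathrm D^*H(x|u)$.

Functions enter through their epigraphs. Suppose that $U$ carries a *preorder* $\preceq$, that is, a reflexive and transitive relation. A function $h$ from a subset of $X$ to $U$ is *convex* if the mapping
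$$H(x)=\{u\mid h(x)\preceq u\},\qquad x\in\operatorname{dom}h,$$
is graph-convex. We then write $\mathrm Dh(x)=\mathrm DH(x|h(x))$ and $\operatorname{ran}_\preceq h=\operatorname{ran}H$.

In a Hilbert space, a convex cone $K$ containing the origin defines the preorder $u\preceq u'\Leftrightarrow u-u'\in K$. In this case we speak of $K$-convexity and write $\mathrm D_Kh$ and $\operatorname{ran}_Kh$. For Euclidean $X$ and $U$, these are exactly the objects of [17].

The *subdifferential* of a real-valued convex function is
$$\partial f(x)=\{x^*\in T_xX\mid f(a)\ge f(x)+\langle x^*,\log_xa\rangle\ \ \forall a\in\operatorname{dom}f\}.$$
This agrees with the definition in [13]; see Proposition 4.4 there. The scalarization formula of [17, Theorem 7] remains valid.

**Theorem 4** *We have $x^*\in\mathrm D^*H(x|u)u^*$ if and only if*
$$\langle x^*,\log_xa\rangle\le\langle u^*,\log_ub\rangle\qquad\forall(a,b)\in\operatorname{Gr}H.$$
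*If $h$ is a $K$-convex function with values in a Hilbert space, then $\mathrm D_K^*h(x)u^*$ equals $\partial\langle u^*,h\rangle(x)$ for $u^*\in K^*$ and is empty otherwise.*

*Proof.* The first statement follows from the continuity and positive homogeneity of the scalar products. For a $K$-convex function, the inequality reads
$$\langle x^*,\log_xa\rangle+\langle u^*,k\rangle\le\langle u^*,h(a)-h(x)\rangle\qquad\forall a\in\operatorname{dom}h,\ k\in K.$$
Taking $a=x$ forces $u^*\in K^*$. For such $u^*$, the case $k=0$ implies all the others. □

**Lemma 2** *Let $H$ be graph-convex from an admissible space to a regular space, and let $u\in H(x)$. Then*
$$\log_u(\operatorname{ri}\operatorname{ran}H)\subset\operatorname{ri}T_{\operatorname{ran}H}(u)=\operatorname{ri}\operatorname{ran}\mathrm DH(x|u).$$
*The corresponding statement for domains holds for mappings from a regular space to an admissible space.*

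*Proof.* The inclusion is Theorem 3. The equality holds because the convex set $\operatorname{ran}\mathrm DH(x|u)$ lies between $R_{\operatorname{ran}H}(u)$ and its closure. For domains, pass to the inverse mapping. □

## 5 Chain and sum rules

Let $X$, $U$ and $V$ be admissible. Let $H$ from $X$ to $U$ and $G$ from $U$ to $V$ be graph-convex. The set
$$W=\{(a,b,c)\mid b\in H(a),\ c\in G(b)\}$$
is convex and projects onto $\operatorname{Gr}GH$, so $GH$ is graph-convex. Condition (1) takes the form
$$\operatorname{ri}\operatorname{ran}H\cap\operatorname{ri}\operatorname{dom}G\ne\emptyset.\tag{5}$$
Both calculus rules will follow from a formula for the tangent cone of $W$.

**Lemma 3** *If $U$ is regular and (5) holds, then for every $(x,u,v)\in W$*
$$T_W(x,u,v)=\{(w,\xi,\zeta)\mid\xi\in\mathrm DH(x|u)w,\ \zeta\in\mathrm DG(u|v)\xi\}.$$

*Proof.* Denote the right side by $M$. It is closed and convex and contains $R_W(x,u,v)$, so it contains $T_W(x,u,v)$.

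For the converse, choose $(\bar x,\bar u,\bar v)\in W$ with $\bar u$ in the intersection (5), and put
$$\bar e=(\log_x\bar x,\log_u\bar u,\log_v\bar v)\in M.$$
By Lemma 2, the middle coordinate of $\bar e$ belongs to
$$\operatorname{ri}T_{\operatorname{ran}H}(u)\cap\operatorname{ri}T_{\operatorname{dom}G}(u).\tag{6}$$
For $e\in M$ and $0<s\le1$, the same is true of $[e,\bar e]_s\in M$, by [18, Theorem 6.1]. It is therefore enough to consider $(w,\xi,\zeta)\in M$ with $\xi$ in (6).

Let $\epsilon>0$, and apply Theorem 2 to $\operatorname{Gr}H$ and to $\operatorname{Gr}G^{-1}$. For one sufficiently small $t$, we obtain $(a,b)\in\operatorname{Gr}H$ and $(b',c)\in\operatorname{Gr}G$ with
$$\log_ub=t\xi=\log_ub',\qquad d(t^{-1}\log_xa,w)<\epsilon,\qquad d(t^{-1}\log_vc,\zeta)<\epsilon.$$
Since $\log_u$ is injective, $b=b'$. Thus $(a,b,c)\in W$ and
$$(t^{-1}\log_xa,\ \xi,\ t^{-1}\log_vc)\in R_W(x,u,v).$$
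As $\epsilon$ was arbitrary, $(w,\xi,\zeta)\in T_W(x,u,v)$. □

We can now prove the main result.

**Theorem 5** *Let $X$, $U$ and $V$ be admissible, let $H$ from $X$ to $U$ and $G$ from $U$ to $V$ be graph-convex, and let $u\in H(x)$ and $v\in G(u)$. Then*
$$\mathrm D^*(GH)(x|v)\supset\mathrm D^*H(x|u)\,\mathrm D^*G(u|v).$$
*If $U$ is regular and (5) holds, then*
$$\mathrm D(GH)(x|v)=\operatorname{cl}\big(\mathrm DG(u|v)\,\mathrm DH(x|u)\big),\tag{7}$$
*and $(x^*,v^*)\in N_{\operatorname{Gr}GH}(x,v)$ if and only if there is a $u^*\in T_uU$ with*
$$(x^*,-u^*)\in N_{\operatorname{Gr}H}(x,u),\qquad(u^*,v^*)\in N_{\operatorname{Gr}G}(u,v).\tag{8}$$
*If, in addition, $T_vV$ is a Hilbert space, then*
$$\mathrm D^*(GH)(x|v)=\mathrm D^*H(x|u)\,\mathrm D^*G(u|v).\tag{9}$$

*Proof.* Write $A=\mathrm DH(x|u)$ and $B=\mathrm DG(u|v)$, and let $P(w,\xi,\zeta)=(w,\zeta)$. By definition, $R_{\operatorname{Gr}GH}(x,v)=PR_W(x,u,v)$. Since $P$ is continuous,
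$$\operatorname{Gr}\mathrm D(GH)(x|v)=\operatorname{cl}PT_W(x,u,v).$$
We always have $PT_W(x,u,v)\subset\operatorname{Gr}BA$. Hence $\mathrm D^*(GH)(x|v)\supset(BA)^*\supset A^*B^*$.

If $U$ is regular and (5) holds, Lemma 3 gives $PT_W(x,u,v)=\operatorname{Gr}BA$. This proves (7), and shows that $N_{\operatorname{Gr}GH}(x,v)=(\operatorname{Gr}BA)^*$. By Lemma 2, $\operatorname{ri}\operatorname{ran}A$ meets $\operatorname{ri}\operatorname{dom}B$. The remaining statements now follow from Theorem 1. □

A function $g$ between preordered spaces is *monotone* if $u\preceq u'\in\operatorname{dom}g$ implies $u\in\operatorname{dom}g$ and $g(u)\preceq g(u')$. For preorders given by cones, this is the condition $K_U\subset\operatorname{rc}_{K_V}g$.

**Corollary 2** *Let $X$ and $V$ be admissible and $U$ regular, with $U$ and $V$ preordered. Let $h$ from $X$ to $U$ be convex, and let $g$ from $U$ to $V$ be convex and monotone. Then $g\circ h$ is convex. If $\operatorname{ri}\operatorname{ran}_\preceq h\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset$, then for every $x\in\operatorname{dom}(g\circ h)$*
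$$\mathrm D(g\circ h)(x)=\operatorname{cl}\big(\mathrm Dg(h(x))\,\mathrm Dh(x)\big).$$
*If also $T_{g(h(x))}V$ is a Hilbert space, then*
$$\mathrm D^*(g\circ h)(x)=\mathrm D^*h(x)\,\mathrm D^*g(h(x)).$$

*Proof.* Let $H$ and $G$ be the epigraphical mappings. If $h(a)\preceq b$ and $g(b)\preceq c$, then $g(h(a))\preceq c$ by monotonicity and transitivity. Conversely, if $g(h(a))\preceq c$, we may take $b=h(a)$. So $GH$ is the epigraphical mapping of $g\circ h$, and Theorem 5 applies. □

For three Euclidean spaces and cone preorders, these are the identities of [17, Theorem 12].

Now let $U$ be Euclidean, $h$ be $K$-convex, and $g$ be real-valued, convex and monotone. Then $\partial g(u)\subset K^*$, and Theorem 4 turns the adjoint identity into
$$\partial(g\circ h)(x)=\bigcup_{u^*\in\partial g(h(x))}\partial\langle u^*,h\rangle(x).\tag{10}$$
Thus [17, Theorem 11] holds under (1) on every admissible space $X$.

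**Theorem 6** *Let $F_1$ and $F_2$ be graph-convex mappings from a regular space to a Euclidean space, with $\operatorname{ri}\operatorname{dom}F_1\cap\operatorname{ri}\operatorname{dom}F_2\ne\emptyset$. Then for $v_i\in F_i(u)$*
$$\mathrm D(F_1+F_2)(u|v_1+v_2)=\operatorname{cl}\big(\mathrm DF_1(u|v_1)+\mathrm DF_2(u|v_2)\big),$$
$$\mathrm D^*(F_1+F_2)(u|v_1+v_2)=\mathrm D^*F_1(u|v_1)+\mathrm D^*F_2(u|v_2).$$

*Proof.* Take $H=F_1^{-1}$ and $G=F_2$. The graph of $F_1+F_2$ is convex. Its radial cone at $(u,v_1+v_2)$ is the image of $R_W(v_1,u,v_2)$ under the linear mapping $(\zeta_1,\xi,\zeta_2)\mapsto(\xi,\zeta_1+\zeta_2)$. Taking closures and using Lemma 3 gives the first formula.

By Lemma 2, the domains of the two Jacobians have a common relative interior point. Under this condition, the adjoint of a sum of sublinear mappings between Euclidean spaces is the sum of the adjoints [18, Theorem 39.5]. This gives the second formula. □

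## 6 Necessity of the geometric assumptions

We first consider the intermediate space. Geodesics in $U$ *extend* if every nonconstant segment can be continued past its end point as a local geodesic. They *branch* if two distinct unit speed geodesics $\gamma_1,\gamma_2:[-r,r]\to U$ agree on $[-r,0]$. By shifting and shortening the interval, we may then assume that $r$ is small and that $\gamma_1(t)\ne\gamma_2(t)$ for $t>0$.

Let $U$ be a locally compact admissible space in which geodesics extend, and let $p\in U$. We use the following known facts.

**(G1)** Every unit vector of $T_pU$ is the direction of a segment. The unit vectors form a compact, geodesically complete CAT(1) space $\Sigma_p$ [15, Section 5]. In particular, each nonconstant segment of $\Sigma_p$ of length less than $\pi$ extends to a segment of length $\pi$.

**(G2)** A small closed ball $Q$ about $p$ is convex, and $d(z,\cdot)$ is convex on $Q$ for each $z\in Q$. Two segments in $Q$ leaving $p$ at angle $\pi$ form a geodesic. If $z\in Q\setminus\{p\}$ has direction $e$ from $p$, the derivative of $d(z,\cdot)$ along a radial path with vector $\xi$ is $-\langle e,\xi\rangle$ [5, Chapters II.1–II.3].

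Two unit vectors at angle $\pi$ are called *opposite*. By (G1) and extension, every unit vector has at least one opposite. To state a sum rule, put $\xi\oplus\eta=2[\xi,\eta]_{1/2}$. In a Euclidean tangent cone this is the usual sum.

**Theorem 7** *For a locally compact admissible space $U$ in which geodesics extend, the following are equivalent.*

*(a) Geodesics in $U$ do not branch.*

*(b) $U$ is regular.*

*(c) With $X=V=\mathbb R$, formula (9) holds for all graph-convex $H$ and $G$ satisfying (5), at all $u\in H(x)$ and $v\in G(u)$.*

*(d) For all real-valued convex functions with $\operatorname{ri}\operatorname{dom}f_1\cap\operatorname{ri}\operatorname{dom}f_2\neq\emptyset$ and all $u$ in both domains,*
$$\partial(f_1+f_2)(u)=\partial f_1(u)\oplus\partial f_2(u).$$

*Proof.* We first show that $T_pU$ is Euclidean whenever each unit vector $e$ at $p$ has a unique opposite $\bar e$. If $0<\angle(e,\xi)<\pi$, the segment of $\Sigma_p$ from $e$ to $\xi$ extends to length $\pi$, and it must end at $\bar e$. Hence
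$$\angle(e,\xi)+\angle(\xi,\bar e)=\pi.$$
This also holds for $\xi=e$ and $\xi=\bar e$, so $\langle\bar e,\cdot\rangle=-\langle e,\cdot\rangle$. Both $\langle e,\cdot\rangle$ and $\langle\bar e,\cdot\rangle$ are concave, so they are affine along segments.

The mapping $J\xi=\langle\cdot,\xi\rangle$ is therefore positively homogeneous, takes $\oplus$ to addition, and takes opposites to negatives. It is injective by the distance formula of Section 2. Thus $T_pU$ is a linear space on which $\langle\cdot,\cdot\rangle$ is an inner product inducing the metric. Its unit sphere is compact, so its dimension is finite.

Assume (a). Two segments from $p$ that are both opposite to a third must agree near $p$, by (G2). As there is no branching, they then agree along their whole common length. Hence opposites are unique, and $T_pU$ is Euclidean. Two segments with the same direction have a common opposite, so $\log_p$ is also injective. This proves (b).

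Theorems 5 and 6 show that (b) implies (c) and (d). It remains to show that both (c) and (d) fail if geodesics branch at a point $p$.

*Case 1: opposites at $p$ are unique.* Then $T_pU$ is Euclidean, and the branching geodesics $\gamma_1,\gamma_2$ have the same forward direction $e$ at $p=\gamma_i(0)$. Their images $C_1,C_2$ meet exactly in $\gamma_1([-r,0])$, and $p\in\operatorname{ri}C_1\cap\operatorname{ri}C_2$.

Let $f_i=0$ with domain $C_i$. Then $e\in\partial(f_1+f_2)(p)$. However, every $u^*\in\partial f_i(p)$ satisfies $\langle u^*,e\rangle\le0$, so (d) fails.

Next let $H(t)=\{\gamma_1(t)\}$ for $|t|\le r$, and let $G$ be the epigraphical mapping of $f_2$. Then (5) holds and $\operatorname{Gr}GH=[-r,0]\times[0,\infty)$, so $1\in\mathrm D^*(GH)(0|0)1$. By Theorem 4, $u^*\in\mathrm D^*G(p|0)1$ requires $\langle u^*,e\rangle\le0$, whereas $1\in\mathrm D^*H(0|p)u^*$ requires $\langle u^*,e\rangle\ge1$. So (c) fails.

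*Case 2: some unit vector $e_0$ at $p$ has two opposites $e_1\ne e_2$.* Let $Q$ be a ball as in (G2), of radius $r$. For small $r$ there are geodesics $\gamma_1,\gamma_2:[-r,r]\to Q$ through $p=\gamma_i(0)$ that agree on $[-r,0]$, with backward direction $e_0$ and forward directions $e_1,e_2$. Put $\theta=\angle(e_1,e_2)>0$.

Let $f=d(\gamma_1(-r),\cdot)$ with domain $Q$, and note that $p\in\operatorname{ri}Q$. The triangle inequality for angles gives $\langle e_i,\xi\rangle\le-\langle e_0,\xi\rangle$ for $i=1,2$. Hence $e_1,e_2\in\partial f(p)$ by (G2). Every $u^*\in\partial(2f)(p)$ satisfies $\langle u^*,e_0\rangle\le-2$, and thus $|u^*|\ge2$. Since $|e_1\oplus e_2|=2\cos(\theta/2)<2$, (d) fails for $f_1=f_2=f$.

For (c), put $c=1-\cos\theta>0$ and define the convex function
$$\psi(u)=d(\gamma_1(-r),u)+d(\gamma_1(r),u)-2r,\qquad u\in Q.$$
Define graph-convex mappings by
$$H(s)=\{u\in Q\mid s+\psi(u)\le0\},\qquad G(\gamma_2(t))=[-ct,\infty)\quad(|t|\le r),$$
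with $G$ empty elsewhere. The point $p$ belongs to the intersection (5).

The convex function $\psi\circ\gamma_2$ vanishes on $[-r,0]$ and has right derivative $c$ at $0$. Thus $\psi(\gamma_2(t))\ge ct$ for all $t$. It follows that $s\le v$ whenever $(s,v)\in\operatorname{Gr}GH$, that is, $1\in\mathrm D^*(GH)(0|0)1$.

If (9) held, Theorem 4 would give a $u^*\in T_pU$ with
$$\langle u^*,e_2\rangle\le-c,\qquad-\psi(u)\le\langle u^*,\log_pu\rangle\quad\forall u\in Q.$$
The first inequality shows that $u^*\ne0$. Differentiating the second along radial paths gives
$$\langle e_0,\xi\rangle+\langle e_1,\xi\rangle\le\langle u^*,\xi\rangle\qquad\forall\xi\in\Sigma_p.\tag{11}$$
Taking $\xi=e_0$ and $\xi=e_1$, we see that $u^*$ makes an angle of at most $\pi/2$ with each of these vectors. They are opposite, so both angles equal $\pi/2$.

By (G1), the segment of $\Sigma_p$ from $u^*/|u^*|$ to $e_1$ can be continued by a length $\alpha\in(0,\pi/2)$. At its end point, (11) yields
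$$-1+\cos\alpha\le-|u^*|\sin\alpha .$$
This is false for small $\alpha$, so (c) fails. □

We turn to the first space. Let $X$ be a complete metric cone that is a geodesic space, with no curvature assumption. At the apex, $T_0X=X$ and $\log_0$ is the identity, so subgradients at $0$ are defined as before. Since segments need not be unique, we here call a set convex if any two of its points are joined by some segment within it. In a CAT(0) space this is the earlier definition.

**Theorem 8** *For a complete geodesic metric cone $X$, the following are equivalent.*

*(a) $X$ is CAT(0).*

*(b) Formula (10) holds at $x=0$ for every $K$-convex $h$ from $X$ to a Euclidean space with $0\in\operatorname{dom}h$, and every everywhere finite, monotone convex $g$.*

*(c) Statement (b) holds for $U=\mathbb R^2$, $K=\{0\}$ and $g(u)=\max\{u_1,u_2\}$.*

*Proof.* Condition (1) is automatic when $g$ is finite everywhere. Hence (a) implies (b), which contains (c).

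Suppose that $X$ is not CAT(0). By the midpoint characterization of CAT(0) spaces [5, II.1.9], there are a point $x^*$ and a segment from $a_0$ to $a_1$, with midpoint $m$, such that
$$d(x^*,m)^2>\tfrac12d(x^*,a_0)^2+\tfrac12d(x^*,a_1)^2-\tfrac14d(a_0,a_1)^2.$$
By [5, I.5.10], a segment in a metric cone lies in a ray, lies in two opposite rays, or crosses a flat sector of angle in $(0,\pi)$ bounded by the rays through its end points. In each case
$$|m|^2=\tfrac12|a_0|^2+\tfrac12|a_1|^2-\tfrac14d(a_0,a_1)^2.$$
Subtracting, we obtain
$$\beta:=\langle x^*,m\rangle<\tfrac12\langle x^*,a_0\rangle+\tfrac12\langle x^*,a_1\rangle.\tag{12}$$

The function $\langle x^*,\cdot\rangle$ is linear on a ray. It is concave on a pair of opposite rays, by the triangle inequality for angles. So the segment crosses a flat sector, whose points we write in planar coordinates as $s_0a_0+s_1a_1$ with $s_0,s_1\ge0$. On this sector define the linear, hence $\{0\}$-convex, function $h=(h_+,h_-)$ by
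$$h_\pm(s_0a_0+s_1a_1)=(s_0+s_1)\beta\pm M(s_0-s_1),\qquad M=\tfrac12|x^*|\,d(a_0,a_1).$$
The point $s_0a_0+s_1a_1$ lies at distance $\frac12|s_0-s_1|\,d(a_0,a_1)$ from $(s_0+s_1)m$. Since $\langle x^*,\cdot\rangle$ is $|x^*|$-Lipschitz, it is at most $\max\{h_+,h_-\}$ on the sector. Thus $x^*\in\partial(g\circ h)(0)$.

If (10) held, some convex combination of $h_+$ and $h_-$ would majorize $\langle x^*,\cdot\rangle$ on the sector. The values of any such combination at $a_0$ and $a_1$ add up to $2\beta$. This contradicts (12), so (c) fails. □

For example, on a two-dimensional cone over a circle, the chain rule holds at the apex exactly when the total angle is at least $2\pi$.

## 7 Application to geodesically convex programming

Let $X$ be admissible, and let $U$ be regular and preordered. Consider the problem
$$\text{minimize}\quad f_0(x)+g(h(x)),\tag{P}$$
where $f_0$ is real-valued and convex, $h$ is convex from $X$ to $U$, and $g$ is real-valued, convex and monotone. Constraints are expressed through the domains. Put
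$$D=\operatorname{dom}f_0\cap\operatorname{dom}h,\qquad R=\{u\mid h(x)\preceq u\text{ for some }x\in D\}.$$

**Theorem 9** *Suppose that $\operatorname{ri}R\cap\operatorname{ri}\operatorname{dom}g\neq\emptyset$. A feasible point $\bar x$ solves (P) if and only if there is a $u^*\in\partial g(h(\bar x))$ such that $\bar x$ minimizes*
$$f_0(x)+\big\langle u^*,\log_{h(\bar x)}h(x)\big\rangle$$
*over $D$.*

*Proof.* Sufficiency follows from the subgradient inequality for $g$. For necessity, define a mapping from $\mathbb R$ to $U$ by
$$H(\alpha)=\{u\mid f_0(x)\le\alpha\text{ and }h(x)\preceq u\text{ for some }x\in D\}.$$
Its graph is a projection of a convex set, and its range is $R$. Let $G$ be the epigraphical mapping of $g$. The optimality of $\bar x$ and the monotonicity of $g$ give
$$(-1,-1)\in N_{\operatorname{Gr}GH}\big(f_0(\bar x),g(h(\bar x))\big).$$
Apply Theorem 5 with $u=h(\bar x)$. The second inclusion in (8) says that $u^*\in\partial g(h(\bar x))$. The first, tested at $(f_0(x),h(x))$ for $x\in D$, gives the minimum property. □

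When $U$ is linear, this is a Lagrange multiplier theorem of the usual kind; compare [10, Theorem 3.4]. Theorem 9 also allows the constraints to take values in a curved space. For instance, let $X$ and $U$ be spaces of positive definite matrices with the affine-invariant metric, and give $U$ the Löwner order. Every strictly positive linear map $h$ is then convex. This follows from the monotonicity of the geometric mean $\#$, which is the geodesic midpoint, and from Ando's inequality $h(a\#b)\preceq h(a)\#h(b)$ [3, Chapters 4 and 6].

As a second application, let $h_1,\dots,h_m$ be real-valued convex functions with a common domain in any admissible space, and let $f=\max_ih_i$. Formula (10) gives
$$\partial f(x)=\bigcup\Big\{\partial\Big(\sum_i\lambda_ih_i\Big)(x)\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \lambda_i=0\text{ if }h_i(x)<f(x)\Big\}.$$
No continuity or compactness is needed. By Theorem 7, the subdifferentials on the right cannot in general be split into sums when geodesics branch. It is the scalarized form in which [17] states the chain rule that carries over to singular spaces.

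Two questions are left open. Theorem 7 characterizes the intermediate spaces for the adjoint rule (9), and we have not determined those for which (7) holds by itself. Also, Theorems 2 and 3 depend on Brouwer's theorem and invariance of domain, so they do not cover intermediate spaces of infinite dimension.
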